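\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\Hel}{\mathsf H}
\newcommand{\KL}{\mathrm{KL}}

\title{The Statistical Price of Integration-Free Estimation\\ for Finite Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
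Score matching fits a point process without integrating its intensity, because it evaluates the model only at the observed events. We determine how much accuracy this costs, over all estimators that access the model in this way. Given $m$ trajectories and $M$ candidate processes of smoothness $\beta$, maximum likelihood has squared Hellinger risk $O(\eta)$, where $\eta=\log M/m$. For spatio-temporal processes, the minimax integration-free risk is of order $\eta^{1-1/\beta}$, and autoregressive weighted score matching with survival classification attains it. For temporal processes that method is suboptimal for every choice of weight. The minimax rate is $\eta^{1-1/(2\beta)}$, and we attain it with a new estimator that needs no survival classifier. For Poisson processes in dimension $d$ we also find the exact rate; for fixed $M$ it equals the likelihood rate if and only if $d\le2\beta$. All three results extend, with matching bounds, to estimators that inspect the model within any small radius of the events.
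\end{abstract}

\section{Introduction}

The likelihood of a point process contains the integral of its intensity, which flexible models rarely provide in closed form. Score matching \citep{hyv05} avoids such integrals, and it was brought to point processes by \citet{sahani16} and \citet{li23}, among others. \citet{cao24,cao25} showed that these objectives need boundary weights, of the kind used by \citet{yu19} and \citet{liu22}. \citet{cao25} also showed that scores do not identify a finite point process, and repaired this by adding a survival classifier to autoregressive weighted score matching (AWSM). In their experiments the resulting integration-free objective is about as accurate as maximum likelihood estimation (MLE).

Their error bounds concern a fixed parametric model, with constants depending on that model. For nonparametric models they prove identification at the population level. This leaves open the question behind the whole approach: \textbf{must an estimator lose accuracy when it does not integrate the intensity, and if so, how much?}

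Earlier theory does not answer it. \citet{koehler23} compare score matching with MLE through isoperimetric constants, and show that irregular sufficient statistics can also make it inefficient. \citet{ghosh25}, \citet{yakovlev25} and \citet{bonis26} obtain convergence rates by bounding the variance of the score-matching loss with interpolation inequalities, an idea that we borrow. \citet{fan26} study nonparametric weighted score matching on bounded domains. These works analyze particular losses, whereas integration-free estimators come in many forms. Examples are higher-order local scoring rules \citep{parry12} and estimators based on inverse-intensity residuals \citep{stoyan91,kresin23}. Minimax lower bounds for score estimation, such as those of \citet{dou24}, place no restriction on access to the model and so cannot separate these methods from MLE. We know of no earlier minimax rates under such a restriction.

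Our contributions are the following. \textbf{(1)} We define integration-free estimators by what they may see of the model, and develop a masking argument that gives lower bounds for all of them. \textbf{(2)} For Poisson processes we find the minimax rate, which has a phase transition in the dimension. \textbf{(3)} For spatio-temporal processes we prove that a polynomial loss is unavoidable and that the objective of \citet{cao25} is minimax optimal. \textbf{(4)} For temporal processes we prove that the same objective is polynomially suboptimal, and we construct an optimal estimator. The rates are listed below. They are sharp up to constants, and MLE has risk $O(\eta)$ in each case.

\begin{center}
\begin{tabular}{lll}
\toprule
Process & Integration-free minimax risk & Attained by\\
\midrule
Poisson & $\eta\max\{1,(m\eta^{d/(2\beta)})^{-2/(d+2)}\}$ & Section~\ref{sec:Pup}\\
Spatio-temporal & $\eta^{1-1/\beta}$ & AWSM with survival classification\\
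Temporal & $\eta^{1-1/(2\beta)}$ & Section~\ref{sec:Tup}\\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}

This section specifies the three classes of processes and the estimators under study.

\subsection{Finite Point Processes}

Fix integers $d\ge1$ and $\beta\ge3$, and a number $B\ge1$. For a unit cube $D$ let
\[
\|g\|_*=\|g\|_{C^2(D)}+\|g\|_{H^\beta(D)},\qquad \mathcal F(D)=\{g:\|g\|_*\le B\},
\]
where $H^\beta$ is the $L^2$ Sobolev space. Put $S=[0,1]^d$. A trajectory in time has events at $0<t_1<\dots<t_N<1$, and we set $t_0=0$ and $t_{N+1}=1$. The first $n$ events form the history $\cH_n$. \emph{Step} $n\le N+1$ reveals either the $n$-th event or the fact that there is none.

\begin{definition}[Candidates]\label{def:cand}
A candidate $f$ is an object of one of the following types.
\begin{itemize}
\item[(P)] A function $f\in\mathcal F(S)$. It defines the Poisson process on $S$ with intensity $\lambda=e^f$.
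\item[(ST)] A family of functions $\log\tilde\lambda_n(\cdot|\cH_{n-1})\in\mathcal F([0,1])$ and $\log\tilde f_n(\cdot|\cH_{n-1},t_n)\in\mathcal F(S)$, and of numbers $F_n(\cH_{n-1})$ with
\[
e^{-B}(1-t_{n-1})\le F_n\le\min\{e^B(1-t_{n-1}),\,1-e^{-B}\}.
\]
Given $\cH_{n-1}$, a further event occurs with probability $F_n$. Its time has density on $(t_{n-1},1)$ proportional to $\tilde p_n(t)=\tilde\lambda_n(t)\exp(-\int_{t_{n-1}}^t\tilde\lambda_n)$, and its location $x_n$ has density proportional to $\tilde f_n$.
\item[(T)] A family of functions $f_n(\cdot|\cH_{n-1})\in\mathcal F([0,1])$. It defines the temporal process with conditional intensities $\lambda_n=e^{f_n}$.
\end{itemize}
The dependence on the history is only assumed to be measurable.
\end{definition}

Type (ST) is the parametrization in Section 6 of \citet{cao25}. We measure error by the squared Hellinger distance between the laws of one trajectory. In terms of Janossy densities, it is
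\[
\Hel^2(f,g)=\sum_{N\ge0}\frac1{N!}\int\Big(\sqrt{j^f_N}-\sqrt{j^g_N}\Big)^2 .
\]

\subsection{Integration-Free Estimators}

A \emph{model} is a list $f_1,\dots,f_M$ of candidates of one type. The data $X$ are $m$ independent trajectories from $f_J$, with $J$ unknown, and an estimator returns an index $\hat J$. The \emph{$r$-window} of a function at a point consists of its values and its derivatives up to order two at all points within distance $r$.

\begin{definition}[Local estimators]
An estimator is \emph{$r$-local} if it is a measurable function of the data, of independent randomness, and of the following information about every candidate:
\begin{itemize}
\item[(P)] the $r$-windows of $f$ at the observed events;
\item[(ST)] at each observed step, the number $F_n(\cH_{n-1})$, the $r$-windows of $\tilde\lambda_n(\cdot|\cH_{n-1})$ at $t_{n-1}$ and $t_n$, and, if $n\le N$, the $r$-window of $\tilde f_n(\cdot|\cH_{n-1},t_n)$ at $x_n$;
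\item[(T)] at each observed step, the $r$-windows of $f_n(\cdot|\cH_{n-1})$ at $t_{n-1}$ and $t_n$.
\end{itemize}
It is \emph{integration-free} if it is $0$-local. The minimax risk is
\[
R_r=\inf_{\hat J\ r\text{-local}}\ \sup_{f_1,\dots,f_M,\,J}\ \E\,\Hel^2(f_{\hat J},f_J),
\]
with a superscript to indicate the type.
\end{definition}

Weighted score matching and AWSM are integration-free for all weights, with or without survival classification. Denoising score matching is $r$-local when it moves the current event by at most $r$. A local estimator need not minimize a loss, and its running time is not restricted.

\begin{assumption}\label{ass}
Throughout, $0\le r\le1/8$, $M\ge2$, $\log M\le m^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, and $m$ exceeds a constant. For type (P) we take $\gamma=2\beta/(2\beta+d)$.
\end{assumption}

\paragraph{Notation.} We write
\[
\eta=\frac{\log M}{m},\qquad \rho=\max\{r,\eta^{1/(2\beta)}\}.
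\]
The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,\beta,B,\gamma$. The symbols $\PP_j,\E_j$ refer to data from $f_j$, and $\|\cdot\|_D$ or $\|\cdot\|$ is the $L^2$ norm. An estimator has \emph{efficiency $\alpha\in(0,1]$} if, for every model, every $J$ and every $z>0$,
\begin{equation}\label{eq:eff}
\PP_J\big\{\alpha\Hel^2(f_{\hat J},f_J)>C(\eta+z/m)\big\}\le2e^{-z}.
\end{equation}
Its risk is then at most $C\eta/\alpha$. MLE has efficiency $1$, since $f_j$ has likelihood at least that of $f_J$ with probability at most $(1-\Hel^2(f_j,f_J)/2)^m$.

\section{Integration-Free Estimation for Poisson Processes}\label{sec:P}

We first show that the likelihood rate can be out of reach, and then give an estimator that matches the lower bound.

\subsection{Failure of the Likelihood Rate in High Dimension}

\begin{theorem}\label{thm:Plow}
$R^{\rm P}_r\ge c\,\eta\max\{1,(m\rho^d)^{-2/(d+2)}\}$.
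\end{theorem}

The hard models consist of random log-intensities with a coarse component of size $\epsilon$ at scale $\ell$ and a fine component of size $\sqrt\eta$ at scale $\rho$. Observing an event raises the conditional mean of the true log-intensity by a bump of height $\epsilon^2$ and width $\ell$. We raise each false candidate by the constant $\epsilon^2$. Integration exposes the constant, but within a window it differs from the bump by only $\epsilon^2\rho^2/\ell^2$, and the fine component hides this difference. Pairs of events within distance $\ell$ reveal more, and their number limits how large $\ell$ can be.

\subsection{Integration-Free Likelihood Ratios}\label{sec:Pup}

The likelihood ratio of two candidates requires an integral. However, the likelihood ratio of $\lambda_j+U$ to $\lambda_j$ is available whenever $\int U$ is known. We choose $U$ to point roughly from $\lambda_j$ towards $\lambda_k$, and use this ratio to test $j$ against $k$. The tests are combined as in \citet{birge83} and \citet{baraud17}.

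\begin{lemma}\label{lem:minmax}
Suppose that statistics $T_{jk}$ satisfy, for all $j,k$,
\begin{equation}\label{eq:test}
\E_je^{T_{jk}}\le1,\qquad \E_ke^{-T_{jk}/3}\le\exp\{-cm\alpha\Hel^2(f_j,f_k)+Cm\eta\}.
\end{equation}
Then $\hat J=\argmin_j\max_kT_{jk}$ has efficiency $\alpha$.
\end{lemma}

Let $\ell$ be the largest reciprocal of an integer not exceeding $\min\{m^{-1/d},(\rho^2/m)^{1/(d+2)}\}$, and cut $S$ into cubes $Q$ of side $\ell$. Call $Q$ occupied if it contains an event of the first $\lfloor m/2\rfloor$ trajectories, and let $x_Q$ be one such event, chosen uniformly. For a pair $j,k$ put
\[
y=\lambda_k/\lambda_j-1,\qquad A=\sum_{Q\text{ occupied}}y(x_Q)\mathbf 1_Q .
\]
With $h=\min\{\rho,\dist(\cdot,\partial S)\}$ and $\sigma=\min\{r,\ell\}$, define
\[
\mathcal Dy(x)=\begin{cases}-\rho\,\dv(h\nabla y)(x),& r\le\eta^{1/(2\beta)},\\[2pt]
\sigma^{-d}\int_{x'\in S,\,|x'-x|\le\sigma}(y(x)-y(x'))\,dx',& r>\eta^{1/(2\beta)}.\end{cases}
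\]
In both cases $\int_S\mathcal Dy=0$. For small constants $\theta,\theta_1$ let $U=\theta(\theta_1A+\mathcal Dy)$ and
\begin{equation}\label{eq:TP}
T_{jk}=\sum_x\log\Big(1+\frac{U(x)}{\lambda_j(x)}\Big)-m'\theta\theta_1\ell^d\sum_{Q\text{ occupied}}y(x_Q).
\end{equation}
The first sum runs over the events of the remaining $m'=\lceil m/2\rceil$ trajectories.

\begin{theorem}\label{thm:Pup}
The estimator of Lemma~\ref{lem:minmax} based on \eqref{eq:TP} is $r$-local and has efficiency $m\ell^d$. Consequently,
\[
R^{\rm P}_r\asymp\eta\max\{1,(m\rho^d)^{-2/(d+2)}\}.
\]
\end{theorem}

For fixed $M$, the integration-free risk is therefore of order
\[
m^{-1+\frac{(d-2\beta)_+}{\beta(d+2)}} .
\]
At the other extreme, $\log M=m^{d/(2\beta+d)}$, it is the classical rate $m^{-2\beta/(2\beta+d)}$. Thus the price is paid for models much smaller than a full smoothness class. When it is paid, most cubes are empty and the estimator relies on the few that are hit twice. Partitions finer than the sample are used in a similar way in functional estimation \citep{robins08}.

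\section{Integration-Free Estimation for Spatio-Temporal Processes}\label{sec:ST}

\subsection{Failure of the Likelihood Rate in Every Dimension}

When the model depends on the history, each conditional density is seen at a single event. Close pairs no longer help, and the dimension leaves the exponent.

\begin{theorem}\label{thm:STlow}
$R_r^{\rm ST}\ge c\,\eta/\rho^2$ for every $d\ge1$.
\end{theorem}

\subsection{Optimality of Autoregressive Weighted Score Matching}

For a log-density $\varphi$ on a cube $D$, known up to an additive constant, let
\begin{equation}\label{eq:S0}
\mathcal S_D(\varphi;x)=\tfrac12h|\nabla\varphi|^2(x)+\dv(h\nabla\varphi)(x).
\end{equation}
We take $h=\dist(\cdot,\partial S)$ on $D=S$, and $h(t)=(t-t_{n-1})(1-t)$ on $D=I_n:=[t_{n-1},1]$. Both weights appear in \citet{cao25}. Their objective is the sum, over all observed steps, of
\begin{equation}\label{eq:loss}
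\mathcal J_n=\begin{cases}\mathcal S_{I_n}(\log\tilde p_n;t_n)+\mathcal S_S(\log\tilde f_n;x_n)-\log F_n,&n\le N,\\ -\log(1-F_n),&n=N+1.\end{cases}
\end{equation}
It is integration-free because $\partial_t\log\tilde p_n=\partial_t\log\tilde\lambda_n-\tilde\lambda_n$. When $r>\eta^{1/(2\beta)}$ we replace \eqref{eq:S0} by the probability-flow loss of \citet{sohl11}:
\begin{equation}\label{eq:Sr}
\mathcal S_D(\varphi;x)=r^{-2}(rL)^{-\dim D}\int_{x'\in D,\,|x'-x|\le rL}e^{(\varphi(x')-\varphi(x))/2}\,dx',
\end{equation}
where $L$ is the side of $D$.

\begin{theorem}\label{thm:STup}
The minimizer of the summed loss \eqref{eq:loss} is $r$-local and has efficiency $\rho^2$. Consequently, $R_r^{\rm ST}\asymp\eta/\rho^2$. In particular, AWSM with survival classification attains the integration-free minimax rate $\eta^{1-1/\beta}$.
\end{theorem}

The rate is the same for all $r\le\eta^{1/(2\beta)}$. Hence neither other weights, nor derivatives of higher order, nor denoising below that scale can improve it.

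\section{Integration-Free Estimation for Temporal Processes}\label{sec:T}

\subsection{Score Matching Is Suboptimal}

Call an estimator for type (T) \emph{$r$-score-based} if it receives only two things about each candidate. The first is the conditional score $\psi_n=\partial_t\log\lambda_n-\lambda_n$, with its derivative, within distance $r$ of each event $t_n$, $n\le N$. The second is the exact probability $F_n(\cH_{n-1})$ of a further event, for $n\le N+1$. AWSM with survival classification is $0$-score-based for every weight and every balancing coefficient.

\begin{proposition}\label{prop:score}
If $B$ exceeds a constant depending on $\beta$, the minimax risk of $r$-score-based estimators for type (T) is of order $\eta/\rho^2$.
\end{proposition}

\subsection{Remedy}\label{sec:Tup}

Values of the intensity carry information that the score discards, and Lemma~\ref{lem:minmax} can use it. Fix candidates $j,k$ and a history $\cH_{n-1}$. Write $\lambda_j,\lambda_k$ for their conditional intensities at this step, and $y=\lambda_k/\lambda_j-1$. For $r\le\eta^{1/(2\beta)}$ put
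\begin{equation}\label{eq:Phi}
\Phi(t)=(t-t_{n-1})\,y(t)-h(t)\,y'(t).
\end{equation}
Here $h=\min\{\rho,\dist(\cdot,\partial I_n)\}$ if $|I_n|\ge\rho$, and $h=0$ otherwise. For larger $r$, a discretized version of $\Phi$ is given in Appendix~\ref{app:T}. For a small constant $\theta$, let $T_{jk}$ be the sum over all observed steps of
\begin{equation}\label{eq:Z}
Z_n=\mathbf 1\{n\le N\}\log\Big(1+\theta\rho\,\frac{\Phi'(t_n)}{\lambda_j(t_n)}\Big)-\theta\rho\,\Phi(t_n).
\end{equation}
This is the exact log-likelihood ratio of $\lambda_j+\theta\rho\Phi'$ to $\lambda_j$. The integral in it is replaced by the value of an antiderivative.

\begin{theorem}\label{thm:T}
The estimator of Lemma~\ref{lem:minmax} based on \eqref{eq:Z} is $r$-local and has efficiency $\rho$. Moreover, $R_r^{\rm T}\asymp\eta/\rho$. In particular, the integration-free minimax rate is $\eta^{1-1/(2\beta)}$.
\end{theorem}

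For $r=0$ the estimator evaluates the model only at $t_1,\dots,t_N$ and at the horizon. It recovers the law of the process without a survival classifier or any survival probability.

\section{Discussion on the Scope of the Results}

\begin{remark}[Infinite models]
The upper bounds do not require the truth to be in the list. Suppose that the true law $P^*$ of a trajectory and the law $P_J$ of some candidate satisfy $\int(dP^*/dP_J)^2dP_J\le e^\eta$. By Cauchy--Schwarz, an event of $\PP_J$-probability $p$ then has true probability at most $e^{m\eta/2}\sqrt p$. Applying \eqref{eq:eff} with $m\eta+2z$ in place of $z$ shows that the risk is still $O(\eta/\alpha)$. The bounds therefore apply to any family of candidates, neural or otherwise, through a net of this accuracy.
\end{remark}

\begin{remark}[One-parameter models]
In the hard models for Theorems~\ref{thm:Plow}, \ref{thm:STlow} and~\ref{thm:T}, the log-intensities or log-densities depend linearly on a function $w$. With $M=2$, the windows of the two candidates determine those of the whole segment between them. Rounding a parameter estimate to the nearer endpoint, and using condition (M3) of Lemma~\ref{lem:mask}, gives the same lower bounds for one-parameter log-linear families. This is consistent with the asymptotic normality proved by \citet{cao25}, because the hard family changes with $m$.
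\end{remark}

\begin{remark}[Limitations]
The lower bounds do not cover methods that evaluate the model at nodes spread over the domain, such as Monte Carlo likelihoods or the logistic regression of \citet{baddeley14}. For types (ST) and (T) they use rough dependence on the history, and quantitative smoothness in the history could lower the price. Our constants depend on $d$, and we do not address optimization over large models.
\end{remark}

\section{Conclusions}

We determined the minimax risk of integration-free estimation for Poisson, spatio-temporal and temporal processes, together with its dependence on the radius within which the model is inspected. In the worst case, avoiding the integral costs a power of the sample size for history-dependent processes and for small Poisson models in high dimension. AWSM with survival classification pays the least possible price for spatio-temporal processes. For temporal processes, likelihood ratios with explicit antiderivatives pay strictly less and are optimal.

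\appendix

\section{Technical Lemmas}

We use the Moser inequalities \citep[Chapter 13]{taylor11} in the following form: products, and compositions with smooth functions, map $\|\cdot\|_*$-bounded sets to $\|\cdot\|_*$-bounded sets. In particular $\|\lambda_k/\lambda_j-1\|_*\le C$.

\subsection{Inequalities on a Cube}

\begin{lemma}\label{lem:cube}
Let $D$ be a cube of side $L\le1$, let $D^\circ$ be the concentric cube of side $L/2$, and let $g_D$ be the mean of $g$ on $D$.
\begin{itemize}
\item[(a)] $\|\nabla g\|_D^2+L^2\|\nabla^2g\|_D^2\le C(\|\nabla g\|^2_{D^\circ}+L^{2\beta-2}\|\nabla^\beta g\|_D^2)$, and\\ $L^2\|\nabla g\|_D^2\le C(\|g\|_D^2+L^{2\beta}\|\nabla^\beta g\|_D^2)$.
\item[(b)] If $L\ge\rho$ and $h=\min\{\rho,\dist(\cdot,\partial D)\}$, then
\[
\|\nabla g\|_D^2+\rho^2\|\nabla^2g\|_D^2\le C\Big(\rho^{-1}\int_Dh|\nabla g|^2+\rho^{2\beta-2}\|\nabla^\beta g\|_D^2\Big).
\]
\item[(c)] $\|g-g_D\|_D\le C\|\dist(\cdot,\partial D)\nabla g\|_D$.
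\item[(d)] For $0<\sigma\le L$, $\|g-g_D\|_D^2\le C(L/\sigma)^2\cE_{\sigma,D}(g)$, where
\[
\cE_{\sigma,D}(g)=\sigma^{-\dim D}\iint_{x,x'\in D,\ |x-x'|\le\sigma}(g(x)-g(x'))^2\,dx\,dx'.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), scale to $L=1$. The Bramble--Hilbert lemma gives a polynomial $P$ of degree less than $\beta$ with $\|g-P\|_{H^2(D)}\le C\|\nabla^\beta g\|_D$. Both inequalities hold for $P$ by equivalence of norms in finite dimension. For (b), cut $D$ into equal cubes $Q$ of side in $[\rho/2,\rho]$, note that $h\ge\rho/8$ on each $Q^\circ$, and sum (a). Inequality (c) holds on every bounded Lipschitz domain \citep{boas88} and is invariant under scaling.

For (d), cut $D$ into $\lceil2\sqrt{\dim D}\,L/\sigma\rceil$ equal parts along each axis. Points in equal or face-adjacent subcubes are within distance $\sigma$. Hence $C\cE_{\sigma,D}(g)$ bounds both $\sum_Q\|g-g_Q\|_Q^2$ and $\sum_{Q\sim Q'}|Q|(g_Q-g_{Q'})^2$. The Poincar\'e inequality on the grid, whose constant is $O(L^2/\sigma^2)$, finishes the proof.
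\end{proof}

\subsection{Sums over a Random Number of Steps}

\begin{lemma}\label{lem:steps}
Let $f_j,f_k$ be of type (ST) or (T). Let $\KL_n$ be the Kullback--Leibler divergence of the law of step $n$ under $f_k$ from its law under $f_j$, given $\cH_{n-1}$. Suppose that $Z_n$ depends on the first $n$ steps, $|Z_n|\le1$, and
\begin{equation}\label{eq:drift}
\E_k[Z_n-Z_n^2\mid\cH_{n-1}]\ge c\alpha\KL_n-\eta .
\end{equation}
Then the sum $T_{jk}$ of the $Z_n$ over all observed steps satisfies the second inequality in \eqref{eq:test}.
\end{lemma}

\begin{proof}
By independence it suffices to treat one trajectory. Each step is the last with conditional probability at least $c$, so the number of remaining steps is always dominated by a geometric variable. As $\KL_n\le C$, we may decrease $c$ so that $a_n:=c\alpha\KL_n\le1$.

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, condition \eqref{eq:drift} and Fatou's lemma give $\E_k\exp\sum_{n\le N+1}(-Z_n+a_n-\eta)\le1$. With $V=\sum_{n\le N+1}a_n$, H\"older's inequality yields
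\[
\E_ke^{-\sum_nZ_n/3}\le(\E_ke^{-V})^{1/3}(\E_ke^{\eta(N+1)})^{1/3}.
\]
The last factor is at most $e^{C\eta}$. Next, $V^2\le2\sum_na_n\sum_{n'\ge n}a_{n'}$, so $\E_kV^2\le C\E_kV$. For a small constant $s$,
\[
\E_ke^{-V}\le\E_ke^{-sV}\le1-s\E_kV+\tfrac12s^2\E_kV^2\le e^{-s\E_kV/2}.
\]
By the chain rule, $\E_k\sum_n\KL_n$ is the divergence between the laws of a trajectory, which is at least $\Hel^2(f_j,f_k)$.
\end{proof}

\subsection{The Masking Lemma}\label{app:mask}

We use standard facts on Gaussian measures, all found in \citet{bogachev98}: the Cameron--Martin formula, Fernique's theorem, Anderson's inequality and Gaussian concentration. We also use the logarithmic Sobolev inequality of \citet{gross75}. It states that
\[
\KL(\mu\|\mu_0)\le\frac12\int\Big\|\nabla\log\frac{d\mu}{d\mu_0}\Big\|_{\HH}^2\,d\mu
\]
when $\mu_0$ is Gaussian with Cameron--Martin space $\HH$ and $\nabla$ is the gradient along $\HH$. For type (T), read $d=1$ in this subsection.

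\paragraph{The field.} Let $\nu=\beta+d+2$. Fix an even function $\kappa$ on $\mathbb R^d$, supported in the open unit ball, with $\kappa(0)=1$ and $\hat\kappa(\xi)\asymp(1+|\xi|^2)^{-\nu}$. To construct it, multiply the inverse Fourier transform of $(1+|\xi|^2)^{-\nu}$ by the convolution square of a small smooth even bump, and normalize. This convolves $(1+|\xi|^2)^{-\nu}$ with a nonnegative Schwartz function, which preserves its order by Peetre's inequality. Then $\kappa\in C^\nu$. The centered stationary Gaussian field with covariance $\kappa$ has $C^\beta$ paths, and its Cameron--Martin norm is equivalent to the $H^\nu(\mathbb R^d)$ norm.

Let $W_1,W_2$ be independent copies of this field. For a small constant $c_0\le1$ and parameters
\begin{equation}\label{eq:par}
\delta=c_0\sqrt\eta,\qquad\rho\le\ell\le1,\qquad\delta\le\epsilon\le\delta\ell/\rho,
\end{equation}
put $W=\epsilon W_1(\cdot/\ell)+\delta W_2(\cdot/\rho)$. Since $\delta\le\rho^\beta$ and $\beta\ge3$,
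\begin{equation}\label{eq:small}
\epsilon^4\le\delta^2,\qquad\epsilon^2\rho^{-\beta}\le\delta\rho^{-2}\le\eta^{1/6}.
\end{equation}
The covariance of $W$ is $K=\epsilon^2\kappa(\cdot/\ell)+\delta^2\kappa(\cdot/\rho)$. Write $K_x=K(\cdot-x)$ and let $\HH$ be the Cameron--Martin space of $W$. Then $\langle K_x,K_{x'}\rangle_\HH=K(x-x')$ and $|K|\le2\epsilon^2$. Adding an independent field can only decrease Cameron--Martin norms, so
\begin{equation}\label{eq:CM}
\|v(\cdot/\ell)\|_\HH\le C\epsilon^{-1}\|v\|_{H^\nu},\qquad\|v(\cdot/\rho)\|_\HH\le C\delta^{-1}\|v\|_{H^\nu}.
\end{equation}

Fix a smooth $\chi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Define the flattened kernel
\[
K^\flat=\epsilon^2\big[\kappa(\cdot/\ell)+(1-\kappa(\cdot/\ell))\chi(\cdot/\rho)\big],\qquad K_x^\flat=K^\flat(\cdot-x).
\]
The function $K_x^\flat$ equals $\epsilon^2$ within distance $\rho$ of $x$ and vanishes beyond distance $2\ell$. Moreover,
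\begin{equation}\label{eq:flat}
K_x-K_x^\flat=v_0\Big(\frac{\cdot-x}\rho\Big),\qquad v_0=\delta^2\kappa-\epsilon^2\big(1-\kappa(\rho\,\cdot/\ell)\big)\chi,\qquad\|v_0\|_{H^\nu}\le C\delta^2 .
\end{equation}
The bound holds because $\nabla\kappa(0)=0$, so that $1-\kappa(\rho\,\cdot/\ell)$ has $C^\nu$ norm $O(\rho^2/\ell^2)$ on the support of $\chi$.

\begin{lemma}\label{lem:adm}
Let $c_1>0$. If $c_0$ is small enough and $m$ is large enough, then $\|W\|_*\le c_1/2$ with probability at least $1-m^{-4}$.
\end{lemma}

\begin{proof}
Each summand of $W$ has the form $bW_i(\cdot/\sigma)$, where $b\sigma^{-s}\le\delta\rho^{-s}$ for all $s\ge1$. Apply Fernique's theorem and a union bound over the $O(\sigma^{-d})$ unit cubes covering $[0,1/\sigma]^d$. This shows that the $C^2$ norm of the summand is at most $C\eta^{1/6}\sqrt{\log m}=o(1)$ with probability $1-m^{-5}$. By stationarity, its $H^\beta([0,1]^d)$ norm has mean at most $Cb\sigma^{-\beta}\le Cc_0$. Along the Cameron--Martin space of $W_i$, this norm is Lipschitz with constant $Cb\sigma^{d/2-\beta}\le C\delta\rho^{1/2-\beta}\le C\eta^{1/(4\beta)}$. As $\eta\le m^{-\gamma}$, Gaussian concentration completes the proof.
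\end{proof}

Let $\mathbf W$ consist of $q\le m^3$ independent copies of $W$. Suppose that each $w=(w_1,\dots,w_q)$ defines a process $f_w$, which is a candidate whenever $w$ lies in $\mathcal A=\{\max_b\|w_b\|_*\le c_1\}$. Suppose also that the data have density $e^{\Lambda(w,X)}$ with respect to a fixed measure, with $\Lambda$ smooth in $w$.

\begin{lemma}[Masking]\label{lem:mask}
Assume the following, with constants that do not depend on $c_0$.
\begin{itemize}
\item[(M1)] There are a fixed $a$ and a data-dependent $u_X\in\HH^q$, whose coordinates have $C^\beta$ norm at most $C\epsilon^2\rho^{-\beta}$, such that with data $X$ the estimator receives the same information about $f_w$ and $f_{w+a-u_X}$, for every $w$.
\item[(M2)] If $X$ is drawn given $w=\mathbf W$, then $\E\|\nabla\Lambda(\mathbf W,X)-u_X\|^2_{\HH^q}\le Cm\delta^2$.
\item[(M3)] There are $n_0\ge c\log M$ linear functionals $\zeta_i$ such that the $\zeta_i(\mathbf W)$ are independent with variance at least $c\epsilon^2$, and $\Hel^2(f_w,f_{w'})\ge cn_0^{-1}\sum_i\zeta_i(w-w')^2$ for $w,w'\in\mathcal A$.
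\end{itemize}
If $c_0$ is small enough, the worst-case risk of the estimator is at least $c\epsilon^2$.
\end{lemma}

\begin{proof}
Let $\PP$ be the joint law of $(\mathbf W,X)$ in (M2). Let $\mathbb Q$ be the law under which $X$ has the same marginal and $\mathbf W=\mathbf W_0+u_X$, where $\mathbf W_0$ has the prior law of $\mathbf W$ and is independent of $X$. Given $X$, the density of $\PP$ with respect to $\mathbb Q$ is proportional to $\exp(\Lambda(w,X)-\langle u_X,w\rangle)$. The logarithmic Sobolev inequality and (M2) give
\begin{equation}\label{eq:KL}
\KL(\PP\|\mathbb Q)\le Cc_0^2\log M .
\end{equation}
By Lemma~\ref{lem:adm}, (M1) and \eqref{eq:small}, the vectors $\mathbf W$, $\mathbf W+a$ and $\mathbf W+a-u_X$ all lie in $\mathcal A$ with $\PP$-probability at least $0.99$. Let $\pi$ be the law of $\mathbf W_0+a$ conditioned to lie in $\mathcal A$.

Under both laws, draw an independent uniform index $J$. Put $f_{\mathbf W}$ in position $J$, and fill the other positions using independent draws from $\pi$. Run the estimator, extended arbitrarily to inputs on which it is undefined. Let
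\[
E=\{\hat J=J,\ \mathbf W+a-u_X\in\mathcal A\}.
\]
By (M1), replacing $\mathbf W$ by $\mathbf W+a-u_X$ does not change $\hat J$. Under $\mathbb Q$ the replacement is $\mathbf W_0+a$. Given that it lies in $\mathcal A$, the entries of the new list are i.i.d.\ and independent of $(J,X)$. Hence $\mathbb Q(E)\le1/M$. The divergence of $\mathrm{Bernoulli}(0.7)$ from $\mathrm{Bernoulli}(1/M)$ is at least an absolute constant times $\log M$ for all $M\ge2$. So \eqref{eq:KL} and data processing force $\PP(E)\le0.7$ when $c_0$ is small, and then $\PP(\hat J=J)\le0.71$.

If $\xi_1,\dots,\xi_{n_0}$ are independent normal variables with arbitrary means and variances at least $s^2$, then Anderson's inequality and the chi-square Chernoff bound give $\Pr(\sum_i\xi_i^2\le\theta n_0s^2)\le(e\theta)^{n_0/2}$ for $\theta<1$. A small constant $\theta$ makes this at most $M^{-8}\le1/(100M)$. Thus, with probability at least $0.98$, every false entry $w'$ satisfies $n_0^{-1}\sum_i\zeta_i(\mathbf W-w')^2\ge c\epsilon^2$.

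With $\PP$-probability at least $1/4$, therefore, the list is a valid model, $\hat J\ne J$, and the loss is at least $c\epsilon^2$. Given the list and $J$, the data have the law prescribed by entry $J$. Some valid model and index thus have risk at least $c\epsilon^2/4$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:P}}

\subsection{Proof of Theorem~\ref{thm:Plow}}

Take $q=1$ and $f_w=w$. With sums over the events of all trajectories,
\[
\Lambda=\sum_xw(x)-m\int_S(e^w-1),\qquad\nabla\Lambda=\sum_xK_x-m\int_Se^{w(x)}K_x\,dx .
\]
For candidates of type (P),
\begin{equation}\label{eq:HP}
\Hel^2(f,g)=2-2\exp\big(-\tfrac12\|e^{f/2}-e^{g/2}\|^2\big)\asymp\|f-g\|^2 .
\end{equation}
Let the $\zeta_i$ be averages over $n_0\asymp\ell^{-d}$ cubes in $S$ of side $\ell$ and mutual distance at least $\ell$. The $\zeta_i(W)$ are independent, and they have variance at least $c\epsilon^2$ because $\hat\kappa>0$. So (M3) holds whenever $\ell^{-d}\ge\log M$.

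\paragraph{Case $m\rho^d\ge1$.} Build the field with both scales equal to $\eta^{1/(2\beta)}$ and with $\epsilon=\delta$. Take $a=u_X=0$, so that (M1) holds for any $r$. The variance formula for Poisson integrals gives $\E\|\nabla\Lambda\|_\HH^2=mK(0)\E\int_Se^W\le Cm\delta^2$. Assumption~\ref{ass} gives $\ell^{-d}\ge\log M$. Lemma~\ref{lem:mask} yields the bound $c\eta$.

\paragraph{Case $m\rho^d<1$.} Take $\ell=(\rho^2/m)^{1/(d+2)}$ and $\epsilon=\delta\ell/\rho$. Then $\rho\le\ell\le m^{-1/d}$, so $\ell^{-d}\ge\log M$, and
\[
m^2\ell^d\epsilon^2=m\delta^2,\qquad\epsilon^2=\delta^2(m\rho^d)^{-2/(d+2)} .
\]
Call an event \emph{crowded} if another event lies within distance $10\ell$, and \emph{isolated} otherwise. Let $N_1$ be the number of events and $N_2$ the number of ordered pairs of distinct events within distance $10\ell$. Since $\E e^{2W(x)}\le C$, we have $\E N_1\le Cm$ and $\E N_2\le Cm^2\ell^d$. At most $N_2$ events are crowded.

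Let $\Theta$ be the indicator of the $2$-neighborhood of $\{x/\ell:x\text{ crowded}\}$, convolved with a fixed smooth probability density supported in the unit ball. Then $\|\Theta\|_{C^\nu}\le C$ and $\|\Theta\|_{H^\nu}^2\le CN_2$. Put
\[
u_X=\sum_{x\text{ isolated}}K_x^\flat+\epsilon^2\Theta(\cdot/\ell),\qquad a\equiv\epsilon^2 .
\]
The terms of $u_X$ have disjoint supports, and $u_X=a$ within distance $\rho$ of every event. This gives (M1).

The difference $\nabla\Lambda-u_X$ has four parts. By \eqref{eq:CM}, \eqref{eq:flat} and disjointness of supports,
\[
\Big\|\sum_{x\text{ isolated}}(K_x-K_x^\flat)\Big\|_\HH^2\le C\delta^2N_1,\qquad\|\epsilon^2\Theta(\cdot/\ell)\|_\HH^2\le C\epsilon^2N_2 .
\]
Because $K$ vanishes beyond distance $\ell$,
\[
\Big\|\sum_{x\text{ crowded}}K_x\Big\|_\HH^2\le4\epsilon^2N_2,\qquad\E\Big\|m\int_Se^{W(x)}K_x\,dx\Big\|_\HH^2\le Cm^2\ell^d\epsilon^2 .
\]
Each part has expectation $O(m\delta^2)$. So (M2) holds, and Lemma~\ref{lem:mask} applies.\qed

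\subsection{Proof of Lemma~\ref{lem:minmax}}

By Markov's inequality and a union bound, with probability at least $1-2e^{-z}$ we have both $\max_kT_{Jk}\le\log M+z$ and
\begin{equation}\label{eq:power}
T_{jJ}\ge3cm\alpha\Hel^2(f_j,f_J)-3Cm\eta-3(\log M+z)\quad\text{for all }j.
\end{equation}
By the definition of $\hat J$, $T_{\hat JJ}\le\max_kT_{\hat Jk}\le\max_kT_{Jk}$. Since $\log M=m\eta$, \eqref{eq:eff} follows.\qed

\subsection{Proof of Theorem~\ref{thm:Pup}}

Locality is clear from \eqref{eq:TP}. Put $\alpha=m\ell^d$, so that
\[
\alpha\le1,\qquad\alpha\ell^2\le\rho^2,\qquad\alpha\asymp\min\{1,(m\rho^d)^{2/(d+2)}\}.
\]
Let $\cE=\int y\,\mathcal Dy$. It equals $\rho\int h|\nabla y|^2$ in the first case of the definition of $\mathcal D$, and $\frac12\cE_{\sigma,S}(y)$ in the second. In both cases $|\mathcal Dy|\le C$ and
\begin{equation}\label{eq:D}
\|\mathcal Dy\|^2+\alpha\sum_Q\|y-y_Q\|_Q^2\le C(\cE+\eta).
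\end{equation}
In the first case the left side is at most $C(\rho^2\|\nabla y\|^2+\rho^4\|\nabla^2y\|^2)$, and we apply Lemma~\ref{lem:cube}(b) with $\rho^{2\beta}=\eta$. In the second case we use Cauchy--Schwarz, Lemma~\ref{lem:cube}(d) on each $Q$, and $\alpha(\ell/\sigma)^2\le1$.

Take $\theta_1\le1$, and $\theta$ so small that $|U|\le\lambda_j/2$. Given $A$, the statistic $T_{jk}$ is the log-likelihood ratio of $\lambda_j+U$ to $\lambda_j$. Hence $\E_je^{T_{jk}}=1$. The exponential formula for Poisson processes and the inequality $(1+z)^{-1}\le1-z+2z^2$, valid for $|z|\le1/2$, give
\[
\E_k[e^{-T_{jk}}\mid A]\le\exp\Big\{m'\!\int(-Uy+CU^2)\Big\}\le\exp\big\{m'[-\theta\cE+C\theta^2(\cE+\eta)]\big\}\prod_Qe^{\xi_Q},
\]
where $\xi_Q=m'\int_Q(-\theta\theta_1Ay+C\theta^2A^2)$. The $\xi_Q$ are independent. Since $m\ell^d\le1$, for small $\theta$ they satisfy $|\xi_Q|\le1$ and $\xi_Q^2\le C\theta^2m'\int_QA^2$. Therefore
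\[
\log\E_ke^{\xi_Q}\le m'\,\E_k\int_Q(-\theta\theta_1Ay+C\theta^2A^2).
\]
The cube $Q$ is occupied with probability $\asymp\alpha$, and then $x_Q$ has density proportional to $\lambda_k$ on $Q$. The conditional mean $\mu_Q$ of $y(x_Q)$ satisfies $|Q|(\mu_Q-y_Q)^2\le C\|y-y_Q\|_Q^2$, and $y_Q\mu_Q\ge\frac12y_Q^2-\frac12(\mu_Q-y_Q)^2$. It follows that
\[
\E_k\int_QA^2\le C\alpha\|y\|_Q^2,\qquad\E_k\int_QAy\ge c\alpha\|y\|_Q^2-C\alpha\|y-y_Q\|_Q^2 .
\]
Summing over $Q$ and using \eqref{eq:D}, we get
\[
\frac1{m'}\log\E_ke^{-T_{jk}}\le-\theta\cE-c\theta\theta_1\alpha\|y\|^2+C\theta(\theta_1+\theta)(\cE+\eta)+C\theta^2\alpha\|y\|^2 .
\]
Choose first $\theta_1$ and then $\theta$ small. The right side is then at most $-c\alpha\|y\|^2+\eta$. Jensen's inequality and \eqref{eq:HP} give \eqref{eq:test}. The matching lower bound is Theorem~\ref{thm:Plow}.\qed

\section{Proof of Results in Section~\ref{sec:ST}}

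\subsection{Proof of Theorem~\ref{thm:STlow}}\label{app:STlow}

Take $\ell=1$, $\epsilon=\delta/\rho$ and $q=m^3$, and cut $[0,1]$ into $q$ equal bins. Define $f_w$ by $\tilde\lambda_n\equiv1$, $F_n=(1-t_{n-1})/2$, $\tilde f_n\equiv1$ for $n\ge2$, and
\[
\tilde f_1(\cdot|t_1)=e^{w_b}\quad\text{when $t_1$ lies in bin }b .
\]
A bin is \emph{visited} if it contains the first event time of some trajectory. The law of these times does not depend on $w$, and with probability at least $1/2$ no bin is visited twice. We condition the data on this event, which costs a factor $2$ in the risk bound.

Let $p_b=e^{w_b}/\int_Se^{w_b}$ and $\bar K=\int_SK_x\,dx$. Put $a_b=\epsilon^2-\bar K$ for every $b$. If bin $b$ is not visited, then $w_b$ is not seen and $\nabla_b\Lambda=0$, and we set $u_b=0$. If it is visited by an event with location $x$, then
\[
\nabla_b\Lambda=K_x-\int_Sp_b(x')K_{x'}\,dx',\qquad\text{and we set}\quad u_b=K_x^\flat-\bar K .
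\]
Now $u_b=a_b$ within distance $\rho$ of $x$, so (M1) holds.

We have $\|p_b-1\|_{L^1}\le2\|e^{w_b}-1\|_{L^1}$. By \eqref{eq:CM} and \eqref{eq:flat},
\[
\|\nabla_b\Lambda-u_b\|_\HH\le C\delta+C\epsilon\|e^{w_b}-1\|_{L^1}.
\]
At most $m$ bins are visited, and the set of visited bins is independent of $\mathbf W$. Also $\E\|e^W-1\|_{L^1}^2\le C\epsilon^2$. Since $\epsilon^4\le\delta^2$, (M2) follows.

For (M3), let $\zeta_b(w)=\int_S(x^{(1)}-\frac12)w_b(x)\,dx$, where $x^{(1)}$ is the first coordinate. This functional annihilates constants, and $\zeta_b(\mathbf W)$ has variance at least $c\epsilon^2$. Keeping only the first event of a trajectory, we obtain on $\mathcal A$
\[
\Hel^2(f_w,f_{w'})\ge\frac cq\sum_b\|\log p_b-\log p_b'\|^2\ge\frac cq\sum_b\zeta_b(w-w')^2 ,
\]
where $p'_b$ corresponds to $w'$. Lemma~\ref{lem:mask} gives the bound $c\epsilon^2\asymp\eta/\rho^2$.\qed

\subsection{Proof of Theorem~\ref{thm:STup}}

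Let $f_k$ be the truth and $f_j$ another candidate. Consider either the temporal term of \eqref{eq:loss} given $\cH_{n-1}$, or the spatial term given $(\cH_{n-1},t_n)$. Let $D$ be its domain, of side $L$. Let $\varphi$ and $\varphi+g$ be the unnormalized log-densities under $f_k$ and $f_j$. Their $C^2(D)$ and $H^\beta(D)$ norms are bounded.

The event has a density $p\propto e^\varphi$ on $D$, of total mass $F_n$ in the temporal case. We have $p\asymp1$ because $F_n\asymp|I_n|$. Let $\Delta=\mathcal S_D(\varphi+g;\cdot)-\mathcal S_D(\varphi;\cdot)$, evaluated at the event and set to zero if there is none. We claim that
\begin{equation}\label{eq:bern}
|\Delta|\le C\rho^{-2},\qquad\|g-g_D\|_D^2\le C\,\E\Delta,\qquad\E\Delta^2\le C\rho^{-2}\E\Delta+C\rho^{-4}\eta .
\end{equation}
The first bound is immediate for both losses.

For the loss \eqref{eq:S0}, we have $h\asymp L\dist(\cdot,\partial D)$ and $|\nabla h|\le L$. Integration by parts gives $\E\Delta=\frac12\int ph|\nabla g|^2$, and Lemma~\ref{lem:cube}(c) gives the second bound. Also $|\Delta|\le C(L|\nabla g|+h|\nabla^2g|)$. Cut $D$ into equal cubes $Q$ of side $\sigma\asymp\rho L$, and let $h_Q^\circ=\inf_{Q^\circ}h$. Then $cL\sigma\le h_Q^\circ\le L^2$ and $\sup_Qh\le Ch_Q^\circ$. By Lemma~\ref{lem:cube}(a),
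\[
\int_Q\Delta^2\le C\Big(\frac{h^\circ_Q}\sigma\Big)^2\big(\|\nabla g\|_{Q^\circ}^2+\sigma^{2\beta-2}\|\nabla^\beta g\|_Q^2\big)\le\frac C{\rho^2}\int_Qh|\nabla g|^2+C\rho^{2\beta-4}\|\nabla^\beta g\|_Q^2 .
\]
Summing over $Q$ and using $\rho^{2\beta}=\eta$ gives the third bound.

For the loss \eqref{eq:Sr}, let $\sigma=rL$. Symmetrizing in $x,x'\in D$ gives
\[
\E\Delta=r^{-2}\sigma^{-\dim D}\iint_{|x-x'|\le\sigma}\sqrt{p(x)p(x')}\Big(\cosh\frac{g(x')-g(x)}2-1\Big)\asymp r^{-2}\cE_{\sigma,D}(g).
\]
Cauchy--Schwarz gives $\E\Delta^2\le Cr^{-4}\cE_{\sigma,D}(g)$. With Lemma~\ref{lem:cube}(d), this proves \eqref{eq:bern}.

Since $g$ is bounded, the divergence between the two normalized densities is at most $C$ times the variance of $g$ under the first. So the contribution of this term to $\KL_n$ is at most $C\|g-g_D\|_D^2\le C\E\Delta$.

The difference $\Delta_F$ of the survival terms is a bounded log-likelihood ratio, by Definition~\ref{def:cand}. Its mean is its contribution to $\KL_n$, and $\E\Delta_F^2\le C\E[e^{-\Delta_F}-1+\Delta_F]=C\E\Delta_F$.

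For a small constant $\theta$, the variable $Z_n=\theta\rho^2(\mathcal J_n(f_j)-\mathcal J_n(f_k))$ therefore satisfies $|Z_n|\le1$ and \eqref{eq:drift} with $\alpha=\rho^2$. By Lemma~\ref{lem:steps}, its sum $T_{jk}$ satisfies \eqref{eq:power} with probability at least $1-e^{-z}$. The minimizer of the loss has $T_{\hat JJ}\le0$, which proves \eqref{eq:eff}. Both losses depend on $\varphi$ only through $\nabla\varphi$ near the event, so the estimator is $r$-local.\qed

\section{Proof of Results in Section~\ref{sec:T}}\label{app:T}

\subsection{Proof of Proposition~\ref{prop:score}}

A candidate of type (T) satisfies the temporal conditions of type (ST), with $\tilde\lambda_n=\lambda_n$ and a larger constant $B$. The proof of Theorem~\ref{thm:STup} without the spatial term gives the upper bound, and that estimator is $r$-score-based.

For the lower bound, take $\ell=1$, $\epsilon=\delta/\rho$ and $q=m^3$. Cut $[0,1/4]$ into $q$ equal bins, and condition as in Appendix~\ref{app:STlow}. Let every conditional intensity be $1$, except at step $2$ when $t_1$ lies in a bin $b$. There the next event has the density
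\[
p(t)=\frac{e^{w_b(t)}}{2\int_{t_1}^1e^{w_b}},\qquad\text{so that}\qquad f_2(t|t_1)=\log p(t)-\log\Big(1-\int_{t_1}^tp\Big).
\]
This formula defines $f_2$ on all of $[0,1]$, and $f_2\in\mathcal F([0,1])$ when $\|w_b\|_*\le1$ and $B$ is large. The score is $w_b'$ and $F_2=1/2$. So a score-based estimator sees $w_b$ only near a second event.

Let $\bar K_b$ be the average of $K_t$ over $t$ between the left end of bin $b$ and $1$. Put $a_b=\epsilon^2-\bar K_b$. If bin $b$ is visited by a trajectory with a second event, put $u_b=K^\flat_{t_2}-\bar K_b$. Otherwise $\nabla_b\Lambda=0$ and we put $u_b=0$. Then (M1) holds. As in Appendix~\ref{app:STlow}, for a visited bin
\[
\|\nabla_b\Lambda-u_b\|_\HH\le C\delta+C\epsilon\big(\|e^{w_b}-1\|_{L^1}+m^{-3}\big).
\]
Since $\epsilon m^{-3}\le\delta$, (M2) follows. Keeping the first two steps of a trajectory gives (M3) with $\zeta_b(w)=\int_{1/2}^1(t-\frac34)w_b(t)\,dt$. Lemma~\ref{lem:mask} completes the proof.\qed

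\subsection{Proof of Theorem~\ref{thm:T}: Upper Bound}

Fix a step and translate $I_n$ to $[0,L]$. Let $G(t)=\exp(-\int_0^t\lambda_k)$, which lies in $[c,1]$. We will show that $\Phi(0)=0$, $\rho|\Phi'|\le C$, and
\begin{equation}\label{eq:coer}
\int_0^LG\Phi'y\ \ge\ c\big(\|y\|^2+\rho\|\Phi'\|^2\big)-\eta/\rho .
\end{equation}

These facts suffice. For small $\theta$, we have $|\theta\rho\Phi'|\le\lambda_j/2$ and $|Z_n|\le1$. The variable $e^{Z_n}$ is a conditional likelihood ratio, so $\E_je^{T_{jk}}\le1$. Under $f_k$ the event has density $\lambda_kG$, and $\E_k[\Phi(t_n)\mid\cH_{n-1}]=\int G\Phi'$. Using also $|\Phi|\le\|\Phi'\|$, we obtain
\[
\E_k[Z_n-Z_n^2\mid\cH_{n-1}]\ge\theta\rho\int G\Phi'y-C\theta^2\rho^2\|\Phi'\|^2\ge c\theta\rho\|y\|^2-\eta .
\]
Finally, $\KL_n=\int G\lambda_j[(1+y)\log(1+y)-y]\le C\|y\|^2$. Lemmas~\ref{lem:steps} and~\ref{lem:minmax} then apply with $\alpha=\rho$.

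\paragraph{Case $r\le\eta^{1/(2\beta)}$.} Here $\Phi=ty-hy'$, so $\Phi(0)=0$ and $|\Phi'|\le C$. Integrating by parts with $G'=-\lambda_kG$ gives
\begin{align*}
\int G(ty)'y&=\frac12\int G(1+t\lambda_k)y^2+\frac12LG(L)y(L)^2\ \ge\ \frac12\int Gy^2,\\
-\int G(hy')'y&=\int hGy'^2-\int h\lambda_kGyy'\ \ge\ \frac12\int hGy'^2-C\rho\|y\|^2 .
\end{align*}
As $\rho=\eta^{1/(2\beta)}$ is small, $\int G\Phi'y\ge c(\|y\|^2+\int hy'^2)$. If $L\ge\rho$, Lemma~\ref{lem:cube}(b) gives
\[
\|\Phi'\|^2\le C(\|y\|^2+\|y'\|^2+\rho^2\|y''\|^2)\le C\Big(\|y\|^2+\rho^{-1}\int hy'^2+\rho^{2\beta-2}\Big).
\]
If $L<\rho$, then $h=0$, and Lemma~\ref{lem:cube}(a) gives $\|\Phi'\|^2\le C(\|y\|^2+\rho^{2\beta})$. Since $\rho^{2\beta-1}=\eta/\rho$, \eqref{eq:coer} follows in both situations.

\paragraph{Case $r>\eta^{1/(2\beta)}$.} We define $\Phi$ by an upwind discretization. Cut $[0,L]$ into $\lceil2L/r\rceil\le3/r$ cells of equal length $\sigma\le r/2$. On cell $i$, let $G_i$ be the mean of $G$, let $y_i$ be the $G$-weighted mean of $y$, and let $\tilde y_i$ be its ordinary mean. Put $y_0=0$, and write $\bar y$ and $\tilde y$ for the corresponding step functions. For a small constant $\theta_1$, set $\Phi(0)=0$ and
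\[
\Phi'=iy_i-(i-1)y_{i-1}+\theta_1(y-\tilde y_i)\quad\text{on cell }i .
\]
Then $r|\Phi'|\le C$ and $\Phi(i\sigma)=i\sigma y_i$. The weighted means involve only ratios of values of $G$ within a cell. So $\Phi(t)$ and $\Phi'(t)$ are determined by the candidates on the cell of $t$ and the preceding cell, both of which lie in the $r$-window at $t$.

The piecewise constant term $iy_i-(i-1)y_{i-1}$ contributes to $\int G\Phi'y$ the amount
\[
\sigma\sum_iG_iy_i\big(iy_i-(i-1)y_{i-1}\big)=\frac\sigma2\sum_iG_i\Big[y_i^2+(i-1)(y_i-y_{i-1})^2+iy_i^2-(i-1)y_{i-1}^2\Big].
\]
The last two terms have a nonnegative total, by summation by parts, because $G_i$ is decreasing. For the remaining term,
\[
\int G(y-\tilde y)y=\int G(y-\bar y)^2+\int G(y-\tilde y)\bar y\ge c\|y-\bar y\|^2-C\|\bar y\|^2,
\]
where we used $\|y-\tilde y\|\le\|y-\bar y\|$. For small $\theta_1$ we conclude that
\[
\int G\Phi'y\ge c\Big(\|y\|^2+\sigma\sum_i(i-1)(y_i-y_{i-1})^2\Big).
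\]
On the other hand, $\|\Phi'\|^2\le C\|y\|^2+C\sigma\sum_i(i-1)^2(y_i-y_{i-1})^2$. As $i\le3/r$ and $\rho=r$, \eqref{eq:coer} follows.\qed

\subsection{Proof of Theorem~\ref{thm:T}: Lower Bound}

Take $\ell=1$, $\epsilon^2=\delta^2/\rho$ and $q=m^3$. Cut $[0,1/4]$ into $q$ equal bins, and condition as in Appendix~\ref{app:STlow}. Fix a smooth nonzero function $\omega$ supported in $[1/2,3/4]$. Let every conditional intensity be $1$, except that $f_2(\cdot|t_1)=\omega w_b$ when $t_1$ lies in bin $b$.

Suppose that bin $b$ is visited, and let $\tau=t_2$, so that $\tau=1$ if there is no second event. The bin contributes $(\omega w_b)(\tau)-\int_0^\tau(e^{\omega w_b}-1)$ to $\Lambda$. Hence
\[
\nabla_b\Lambda=\omega(\tau)K_\tau-\int_0^\tau\omega(s)e^{\omega(s)w_b(s)}K_s\,ds .
\]
Define
\[
\Psi_\tau(t)=\omega(\tau)\kappa(t-\tau)-\int_0^\tau\omega(s)\kappa(t-s)\,ds,\qquad a_b(t)=\epsilon^2\Psi_t(t).
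\]
The function $a_b$ does not depend on the data. Both $\Psi_\tau$ and $t\mapsto\Psi_t(t)=\omega(t)-\int_0^\infty\omega(t-s)\kappa(s)\,ds$ are bounded in $C^\nu$. Put $u_b=0$ for unvisited bins, and for visited bins put
\[
u_b=\epsilon^2\Psi_\tau+(a_b-\epsilon^2\Psi_\tau)\,\chi\Big(\frac{\cdot-\tau}\rho\Big).
\]
Then $u_b=a_b$ within distance $\rho$ of $\tau$. Moreover, $\omega$ vanishes on a neighborhood of the window at $t_1$, since $t_1+r\le3/8$. So (M1) holds.

To verify (M2), we pass from $\nabla_b\Lambda$ to $u_b$ in three moves.
\begin{enumerate}
\item Replace $e^{\omega w_b}$ by $1$. The change has $\HH$-norm at most $C\epsilon\|e^{\omega w_b}-1\|_{L^1}$, whose mean square is at most $C\epsilon^4\le C\delta^2$.
\item Replace $K$ by $\epsilon^2\kappa$. By \eqref{eq:CM} the change has norm at most $C\delta$, and the result is $\epsilon^2\Psi_\tau$.
\item Add the second term of $u_b$. The function $a_b-\epsilon^2\Psi_\tau$ vanishes at $\tau$ and has $C^\nu$ norm $O(\epsilon^2)$. So this term is $v((\cdot-\tau)/\rho)$ with $\|v\|_{H^\nu}\le C\epsilon^2\rho=C\delta^2$, and by \eqref{eq:CM} its norm is at most $C\delta$.
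\end{enumerate}
At most $m$ bins are visited, independently of $\mathbf W$, so (M2) follows.

For (M3), let $p$ be the conditional density of the second event. Its intensity is $\lambda=p/(1-\int_{t_1}^{\,\cdot}p)$, and on $\mathcal A$ the denominator is bounded below. Thus two such intensities differ in $L^2$ by at most $C$ times the $L^2$ distance between their densities, which are bounded. Keeping the first two steps of a trajectory, we obtain
\[
\Hel^2(f_w,f_{w'})\ge\frac cq\sum_b\|\omega\,(w-w')_b\|^2\ge\frac cq\sum_b\zeta_b(w-w')^2,\qquad\zeta_b(w)=\int\omega w_b .
\]
Each $\zeta_b(\mathbf W)$ has variance at least $c\epsilon^2$. Lemma~\ref{lem:mask} gives $R_r^{\rm T}\ge c\epsilon^2\asymp\eta/\rho$.\qed

\end{document}
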